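# Sharp Test-Error Estimates for Least-Squares Federated Learning on Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Total Variation Minimization couples local least-squares classifiers through a graph Laplacian. Schnoor, Tiomoko and Jung recently derived a deterministic formula for each node's test error. They proved it asymptotically exact for a fixed network of Gaussian nodes, each with more samples than features. We determine how far this formula remains valid. For Gaussian data in dimension $p$ on $N$ nodes, its worst-case error over graphs and collaboration strengths has exact order $\min\{1,\,p^{-1/2}+\sqrt N/p\}$. It is therefore uniformly correct if and only if $N=o(p^2)$. At nodes whose predicted score variance is bounded below, it holds for exponentially many nodes. The nodes may have fewer samples than features, subject to a cut condition that is also necessary for the fixed point to stay bounded. We also give a version for non-Gaussian data.

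## 1 Introduction

Federated learning is most useful when there are many participants and each has too little data to learn alone. Generalized Total Variation Minimization (GTVMin; Jung, 2025) lets them share information by penalizing, with strength $\alpha$, the differences between neighboring models on a graph. To choose the graph and $\alpha$, one needs the resulting test error at each node.

Schnoor, Tiomoko and Jung (2026), cited below as STJ, computed this error for least-squares classification. Their main theorem states that the test error $\mathcal E_i$ of node $i$ approaches an explicit deterministic quantity $\overline{\mathcal E}_i$ as the dimension $p$ grows. It gives no rate. It assumes a fixed graph, Gaussian data, and local sample sizes $n_i$ with $\lim p/n_i<1$. We remove these three restrictions and find the exact worst-case rate for Gaussian data.

- We prove that each local model concentrates at a scale set by its effective number of collaborators, even if all local problems are underdetermined (Section 3.1).
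- We characterize by a cut condition when the fixed point of STJ exists and stays bounded (Section 3.2).
- We bound $\mathcal E_i-\overline{\mathcal E}_i$ for Gaussian and non-Gaussian data, with constants independent of $N$, the graph and $\alpha$ (Sections 3.3 and 3.4).
- We prove a matching Gaussian lower bound. The formula fails on a star with about $p^2$ leaves (Section 4).

**Related work.** The deterministic quantities in Section 3.2 are those of STJ. Their concentration theorem allows growing networks, but it requires $n_i>p$ and does not identify the center of concentration. Cheng, Chadha and Duchi (2023) obtain asymptotic risks for many overparameterized clients tied to one central model in linear regression. Alrashdi, Dhifallah and Sifaou (2026) let the number of tasks grow after the dimension has gone to infinity. For graph penalties, Wang et al. (2018) and Tyagi (2025) prove upper bounds on the error rather than exact formulas.

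Our leave-one-out computations are of the kind used for quantitative deterministic equivalents by Louart and Couillet (2018), Louart (2021) and Chouard (2022). Euclidean resolvent bounds do not by themselves isolate one node, because the stacked solution can have norm of order $\sqrt N$. We obtain nodewise control from a maximum principle. Such principles are used by García Trillos and Murray (2019) for scalar regression, and by STJ for positive definite local Hessians. Ours allows singular ones, in the spirit of persistence of excitation (Anderson, 1977).

For a single non-Gaussian task, the form of our error formula appears in Yaakoubi et al. (2026). Zhang et al. (2026) prove it for losses of bounded slope. As they do, we combine Stein's method with averaging over the test point. Our lower bound exploits the fact that averaging reduces variance but not bias, which is familiar from one-shot distributed estimation (Zhang, Duchi and Wainwright, 2013; Shamir, Srebro and Zhang, 2014).

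## 2 Setup and Assumptions

Section 2.1 recalls the estimator, Section 2.2 states the conditions on the network, and Section 2.3 describes the data.

### 2.1 Generalized Total Variation

Consider a graph on $\{1,\dots,N\}$ with symmetric weights $A_{ij}\ge0$ and Laplacian $L$. Node $i$ holds $n_i$ labeled points $(x,y)\in\mathbb R^p\times\{\pm1\}$. Their signed observations $z=yx$ are the columns $z_{ir}$ of $Z_i\in\mathbb R^{p\times n_i}$. GTVMin minimizes

$$\sum_{i}\frac1{2n_i}\|Z_i^\top w_i-\mathbf 1\|^2+\alpha\sum_{i<j}A_{ij}\|w_i-w_j\|^2 .$$

Set $B_i=Z_iZ_i^\top/n_i$, $b_i=Z_i\mathbf 1/n_i$, $B=\operatorname{blockdiag}(B_i)$, $b=\operatorname{stack}(b_i)$ and $M=2\alpha L\otimes I_p$. When $H=B+M$ is invertible, the solution is

$$\widehat w=Gb,\qquad G=H^{-1}.$$

For an $Np\times Np$ matrix $X$, we write $X_{ij}$ for its $p\times p$ blocks and $X_{\cdot i}$ for its $i$th block column. Unmarked norms are Euclidean or operator norms.

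### 2.2 Rich and poor groups of nodes

Fix $\kappa\ge2$. For a set $S$ of nodes, put

$$n_S=\sum_{i\in S}n_i,\qquad \operatorname{cut}(S)=2\alpha\sum_{i\in S,\,j\notin S}A_{ij}.$$

Call $S$ *rich* if $n_S\ge(1+1/\kappa)p$, and *poor* otherwise.

**Assumption 1 (Dimensions).** We have $p/\kappa\le n_i\le\kappa p$ for all $i$, and $N\le e^{\kappa p}$.

**Assumption 2 (Cut condition).** Every nonempty poor set $S$ has $\operatorname{cut}(S)\ge1/\kappa$.

If each node is rich, as in STJ, Assumption 2 holds for every graph and every $\alpha\ge0$. If only the whole network is rich, it holds for every connected graph with unit edge weights and $2\alpha\ge1/\kappa$.

Some such condition is needed. If $n_S<p$, take a vector orthogonal to all data in $S$, copy it to the nodes of $S$, and put zero elsewhere. This test vector gives $\lambda_{\min}(H)\le\operatorname{cut}(S)/|S|$.

### 2.3 Data Model and Assumptions

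**Assumption 3 (Data).** The signed observations are independent. At node $i$ they have the law of $z=F_i(g)$, where $g$ is a standard Gaussian vector of any finite dimension and $F_i$ is $\kappa$-Lipschitz. The mean $\mu_i$ satisfies $\|\mu_i\|\le\kappa$. For every unit vector $u$, the variable $u^\top z$ has a density bounded by $\kappa$.

Let $\Sigma_i$ be the covariance of $z$, and let $\mathbf C_i=\Sigma_i+\mu_i\mu_i^\top$. Assumption 3 gives $I/(12\kappa^2)\preceq\Sigma_i\preceq\kappa^2I$. The *Gaussian case* is $z\sim\mathcal N(\mu_i,\Sigma_i)$ at every node. The setting of STJ satisfies Assumptions 1–3 for some $\kappa$ and all large $p$.

For a fresh observation $z$ from node $i$, the test error is

$$\mathcal E_i=\mathbb P\big(z^\top\widehat w_i<0\mid\text{training data}\big).$$

In the Gaussian case it equals $\Phi(-\mu_i^\top\widehat w_i/\widehat\sigma_i)$, where $\widehat\sigma_i^2=\widehat w_i^\top\Sigma_i\widehat w_i$.

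**Convention.** The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\kappa$. All statements assume $p\ge p_0(\kappa)$.

## 3 Theoretical Main Results

We treat fluctuations first, then the fixed point, and then the test error. The proofs are in the appendices.

### 3.1 Concentration of the GTVMin Solution

The matrix $\Gamma=(I_N+2\alpha L)^{-1}$ is symmetric and stochastic. Define

$$\varphi_i=\sum_j\Gamma_{ij}^2\in[1/N,1].$$

We view $1/\varphi_i$ as the effective number of collaborators of node $i$. It equals $1$ at $\alpha=0$, and it tends to $N$ as $\alpha\to\infty$ on a connected graph.

**Theorem 1 (Nodewise concentration).** *Under Assumptions 1–3, $H$ is almost surely invertible. For every node $i$, every $1$-Lipschitz $f:\mathbb R^p\to\mathbb R$ and $2\le q\le cp$,*

$$\|f(\widehat w_i)-\mathbb Ef(\widehat w_i)\|_{L^q}\lesssim\sqrt{q\varphi_i/p}.$$

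### 3.2 Preparations

For $\omega\in(0,\infty)^N$, define

$$T=\big(M+\operatorname{blockdiag}(\Sigma_i/\omega_i)\big)^{-1},\quad Q=\big(M+\operatorname{blockdiag}(\mathbf C_i/\omega_i)\big)^{-1},\quad m=Q\operatorname{stack}(\mu_i/\omega_i).\tag{1}$$

The fixed-point system of STJ, whose $\delta_i$ is our $\omega_i-1$, is

$$\omega_i=1+\operatorname{tr}(\Sigma_iT_{ii})/n_i,\qquad i=1,\dots,N.\tag{2}$$

Let $R_i(w)=(1-\mu_i^\top w)^2+w^\top\Sigma_iw$ be the squared risk at node $i$. At the solution of (2), set

$$J_{ij}=\frac{\operatorname{tr}(\Sigma_iT_{ij}\Sigma_jT_{ji})}{n_j\omega_j^2},\quad r_i=R_i(m_i),\quad v=(I-J)^{-1}Jr,\quad\sigma_i^2=m_i^\top\Sigma_im_i+v_i.$$

**Proposition 2 (Existence, stability and converse).** *Let Assumptions 1 and 3 hold.*

*(a) Under Assumption 2, system (2) has a unique positive solution. It satisfies*

$$1<\omega_i\le C,\qquad\|(I-J)^{-1}\|_{\infty\to\infty}\le C,\qquad v_i\asymp\sum_jJ_{ij}\asymp\varphi_i.$$

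*(b) Conversely, suppose that (2) has a positive solution with $\max_i\omega_i\le1+\Delta$. Then every nonempty $S$ satisfies*

$$n_S\big(1+C(1+\Delta)\operatorname{cut}(S)\big)\ge(1+1/\Delta)p.$$

*Hence Assumption 2 holds with $\kappa$ replaced by a constant depending only on $\kappa$ and $\Delta$.*

With $z$ drawn from node $i$, the predicted error is

$$\overline{\mathcal E}_i=\mathbb E\,\Phi\big(-z^\top m_i/\sqrt{v_i}\big).$$

In the Gaussian case this equals $\Phi(-\mu_i^\top m_i/\sigma_i)$, the formula of STJ.

### 3.3 Test Error: Homogeneous Case

When all nodes share one distribution, a large network does not harm the prediction.

**Corollary 3 (Homogeneous test error).** *Let Assumptions 1–3 hold with the common law $\mathcal N(\mu,\Sigma)$, and suppose $\gamma=\mu^\top\Sigma^{-1}\mu>0$. Then $v=(1+\gamma)^{-1}(I-J)^{-1}J\mathbf 1$, and*

$$\mathbb E\left|\mathcal E_i-\Phi\Big(-\frac{\gamma}{\sqrt{\gamma+(1+\gamma)^2v_i}}\Big)\right|\lesssim\frac1{\sqrt\gamma}\Big(\sqrt{\frac{\varphi_i}{p}}+\frac1p\Big).$$

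### 3.4 Test Error: Heterogeneous Case

Put $\beta=1/p$ in the Gaussian case and $\beta=p^{-1/2}$ otherwise. The following is our main result.

**Theorem 4 (Heterogeneous test error).** *Under Assumptions 1–3, for every node $i$, every unit vector $a$ and $2\le q\le cp$,*

$$\|a^\top(\widehat w_i-m_i)\|_{L^q}+\|\widehat\sigma_i-\sigma_i\|_{L^q}\lesssim\sqrt{q\varphi_i/p}+\beta.\tag{3}$$

*In the Gaussian case,*

$$\|\mathcal E_i-\overline{\mathcal E}_i\|_{L^q}\lesssim\frac1{\sigma_i}\Big(\sqrt{\frac{q\varphi_i}p}+\frac1p\Big)\lesssim\sqrt{\frac qp}+\frac{\sqrt N}p.\tag{4}$$

*In general,*

$$\|\mathcal E_i-\overline{\mathcal E}_i\|_{L^q}\lesssim\Big(\frac q{p\sigma_i^2}\Big)^{1/4}\lesssim\Big(\frac{qN}p\Big)^{1/4}.\tag{5}$$

For fixed $N$ and rich Gaussian nodes, this recovers the main theorem of STJ with the rate $p^{-1/2}$. Estimate (3) does not deteriorate as $N$ grows. The size of the network hurts in (4) and (5) only through $\sigma_i$, which can be of order $N^{-1/2}$ when the signals of different nodes cancel.

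The Gaussian estimate also holds along the whole regularization path.

**Corollary 5 (All nodes and all strengths).** *Fix a graph and let Assumptions 1 and 3 hold in the Gaussian case. Let $t\ge1$ satisfy $t+\log(Np)\le cp$. With probability at least $1-e^{-t}$, simultaneously for all nodes $i$ and all $\alpha$ satisfying Assumption 2,*

$$|\mathcal E_i(\alpha)-\overline{\mathcal E}_i(\alpha)|\lesssim\sqrt{\frac{t+\log(Np)}p}+\frac1{p\,\sigma_i(\alpha)}.$$

The formula therefore remains valid at an $\alpha$ chosen from the training data.

## 4 Sharpness

Let $\mathfrak D(p,N)$ be the supremum of $\mathbb E|\mathcal E_i-\overline{\mathcal E}_i|$ over all nodes of all Gaussian instances that have dimension $p$, have $N$ nodes, and satisfy Assumptions 1–3.

**Theorem 6 (Exact worst-case accuracy).** *For $1\le N\le e^{\kappa p}$,*

$$\mathfrak D(p,N)\asymp\min\Big\{1,\ \frac1{\sqrt p}+\frac{\sqrt N}p\Big\}.$$

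*The lower bound already holds with $\Sigma_i=I_p$ and $n_i=2p$ at every node.*

The second term comes from a star with weak edges, whose center essentially averages the local solutions of the leaves. Their population coefficients cancel, but their biases of order $1/p$ do not. The noise at the center has size $N^{-1/2}$, so the bias changes the test error by a constant once $N$ reaches $p^2$.

We do not claim that the non-Gaussian rate (5) is optimal. Our results also do not cover $n_i=o(p)$.

## A Spectral Bounds

For a block vector put $\|w\|_\infty=\max_i\|w_i\|$, and use the same symbol for the induced matrix norm. For symmetric $X$, the spectral radius bound gives $\|X\|\le\|X\|_\infty$. For $a>0$, the matrix $(aI+2\alpha L)^{-1}$ has nonnegative entries and row sums $1/a$.

Let $s=\lceil\kappa\rceil+1$. Any $s$ nodes form a rich set. Thus poor sets have fewer than $s$ elements, and every rich set has a rich subset of size at most $s$.

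**Lemma 7 (Averaged maximum principle).** *Let Assumptions 1 and 2 hold. Let $B_j$ be any matrices with $0\preceq B_j\preceq KI$. Suppose that $\sum_{j\in S}B_j\succeq hI$, with $h>0$, for every rich $S$ with $|S|\le s$. Then $B+M$ is invertible and*

$$\|(B+M)^{-1}\|_\infty\le2s^2(1+\kappa sK)^s/h.$$

*Proof.* Put $\Pi=(I+2\alpha L/K)^{-1}$ and $\eta=s^{-1}(1+\kappa sK)^{-s}$. We first show that for every poor $S$, all entries of $y=\Pi\mathbf 1_{S^c}$ are at least $\eta$.

Relabel the nodes so that $0\le y_1\le\dots\le y_N$. Summing the first $k$ rows of $2\alpha Ly=K(\mathbf 1_{S^c}-y)$ gives

$$2\alpha\sum_{j\le k<l}A_{jl}(y_l-y_j)=K\sum_{j\le k}\big(y_j-\mathbf 1_{j\notin S}\big).\tag{6}$$

The whole node set has zero cut, so it is rich. Hence there is a first index $k_*\notin S$, and $k_*\le s$. The left side of (6) is nonnegative, so $y_{k_*}\ge1/s$. For $k<k_*$ the set $\{1,\dots,k\}$ is poor, and (6) gives $(y_{k+1}-y_k)/\kappa\le Ksy_k$. Iterating yields $y_1\ge\eta$.

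For a unit vector $u$, the set $\{j:u^\top B_ju<h/s\}$ has no rich subset of size at most $s$, so it is poor. Therefore

$$\sum_j\Pi_{ij}\,u^\top B_ju\ge\eta h/s\quad\text{for every }i.\tag{7}$$

Now let $(B+M)w=f$ with $w\ne0$. This equation is equivalent to

$$w_i=\sum_j\Pi_{ij}\big[(I-B_j/K)w_j+f_j/K\big]\quad\text{for all }i.$$

Choose $i$ with $\|w_i\|=\|w\|_\infty$, and take the inner product with $u=w_i/\|w_i\|$. Since $(I-B_j/K)^2\preceq I-B_j/K$, we have $\|(I-B_j/K)u\|\le1-u^\top B_ju/(2K)$. By (7),

$$\|w\|_\infty\le\Big(1-\frac{\eta h}{2sK}\Big)\|w\|_\infty+\frac{\|f\|_\infty}K.$$

Rearranging proves both injectivity and the bound. ∎

From now on Assumptions 1–3 hold unless stated otherwise.

**Lemma 8 (Uniform moment bound).** *There is a random variable $\Lambda\ge1$, not depending on the graph or on $\alpha$, with $\|\Lambda\|_{L^q}\le C$ for $q\le cp$ and*

$$\max\big\{\|B\|,\|b\|_\infty,\|G\|_\infty,\|\widehat w\|_\infty\big\}\le\Lambda.$$

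*This bound persists if one sample is deleted, keeping the factors $1/n_j$. It also persists if $\lambda I$ with $0\le\lambda\le1$ is added to $B$.*

*Proof.* Let $K=1+\max_j\|B_j\|$. Let $h$ be the smallest value of $\lambda_{\min}(\sum_{j\in S}B_j)$ over rich sets with $|S|\le s$ and deletions of at most one sample. By Lemma 7 and $\|b_j\|\le\|B_j\|^{1/2}$, we may take $\Lambda=CK^{s+1}/\min(1,h)$. It remains to bound the tails, which we do by standard net arguments.

Each bilinear form of $Z_j-\mathbb EZ_j$ in unit vectors is a centered $\kappa$-Lipschitz function of a Gaussian vector. Gaussian concentration, nets of the two spheres and $N\le e^{\kappa p}$ give

$$\mathbb P(K>x)\le e^{-cxp}\quad\text{for }x\ge C.$$

Put $\epsilon=1/(4\kappa)$. Fix one of the at most $e^{Cp}$ choices of $S$ and of the deleted sample. Let $Y$ have the remaining $k\ge(1+2\epsilon)p$ samples of $S$ as columns. For a unit vector $u$, the density bound gives $\mathbb E\exp(-(u^\top z)^2/t^2)\le\kappa\sqrt\pi\,t$. By Markov's inequality,

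$$\mathbb P\big(\|Y^\top u\|^2\le Ct^2p\big)\le e^{Cp}(\kappa\sqrt\pi\,t)^k.$$

Suppose that $K\le t^{-2\epsilon}$ and that the smallest eigenvalue for this choice is below $t^2$. Since $\|Y\|^2\le\kappa spK$, some point $u$ of a $t^{1+\epsilon}$-net of the sphere has $\|Y^\top u\|^2\le Ct^2p$. Such a net can be chosen with at most $(3t^{-1-\epsilon})^p$ points. For $t\le c$, a union bound gives

$$\mathbb P(h<t^2)\le(Ct^\epsilon)^p+\mathbb P(K>t^{-2\epsilon})\le t^{cp}.$$

Hence $\mathbb P(\Lambda>x)\le x^{-cp}$ for $x\ge C$. Integrating this tail proves the lemma. ∎

**Lemma 9 (Block columns).** *We have $\|G_{\cdot i}\|\lesssim\Lambda^2\sqrt{\varphi_i}$, also for the modified matrices in Lemma 8. Moreover, let $D$ be block diagonal with $cI\preceq D\preceq CI$, and put $X=(M+D)^{-1}$. Then*

$$\sum_j\|X_{ij}\|\lesssim1,\qquad\sum_j\|X_{ij}\|^2\lesssim\varphi_i,\qquad\|X_{\cdot i}\|_F^2\asymp p\varphi_i.$$

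*Proof.* The matrix $G^0=(I+M)^{-1}=\Gamma\otimes I_p$ satisfies $\|G^0_{\cdot i}u\|^2=\varphi_i\|u\|^2$. The identities

$$G=\big(I+G(I-B)\big)G^0,\qquad G^0=\big(I+G^0(D-I)\big)X\tag{8}$$

give the first claim and $\|X_{\cdot i}\|_F^2\gtrsim p\varphi_i$.

The remaining bounds follow from a discrete Kato inequality. For a unit vector $u$, let $w=X_{\cdot i}u$ and $x_j=\|w_j\|$. Pair the $j$th block equation for $w$ with $w_j/\|w_j\|$. This gives $((cI+2\alpha L)x)_j\le\mathbf 1_{j=i}$, an inequality that is trivial if $w_j=0$. Thus

$$\|X_{ji}\|\le\big((cI+2\alpha L)^{-1}\big)_{ji}.$$

These entries sum to $1/c$. Their squares sum to at most $C\varphi_i$, because $(cI+2\alpha L)^{-2}\preceq C\Gamma^2$. ∎

## B Observable Concentration

We use two standard facts about functions in Gaussian Sobolev spaces. Let $g,g'$ be independent standard Gaussian vectors, and put $g_t=tg+\sqrt{1-t^2}\,g'$. For $q\ge2$,

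$$\|f(g)-\mathbb Ef(g)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f(g)\|\,\big\|_{L^q}\tag{9}$$

(Pisier, 1986). Also,

$$\operatorname{Cov}\big(f_1(g),f_2(g)\big)=\int_0^1\mathbb E\langle\nabla f_1(g),\nabla f_2(g_t)\rangle\,dt\tag{10}$$

(Bobkov, Götze and Houdré, 2001).

Write $Y=O_*(a)$ if, for each fixed $q$ and all large $p$, the norm of $Y$ is at most $C(q,\kappa)\,a$ in $L^q$, uniformly in all indices. Such bounds can be multiplied by Hölder's inequality, and only finitely many $q$ are needed. For an observation $z$ from node $j$ and deterministic $a,X$, inequality (9) gives successively

$$a^\top z=O_*(\|a\|),\qquad Xz=O_*(\|X\|_F),\qquad z^\top Xz=\operatorname{tr}(X\Sigma_j)+O_*(\|X\|_F).\tag{11}$$

We apply (11) conditionally when $a$ and $X$ are independent of $z$.

*Proof of Theorem 1.* Invertibility follows from Lemma 8. The whole data set is a $\kappa$-Lipschitz function, in Frobenius norm, of one standard Gaussian vector $g$. Differentiating block by block and using $\|\widehat w\|_\infty\le\Lambda$ gives

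$$\|dB\|_F\lesssim\Lambda p^{-1/2}\|dg\|,\qquad\|db-(dB)\widehat w\|\lesssim\Lambda^2p^{-1/2}\|dg\|.$$

Since $d\widehat w=G(db-(dB)\widehat w)$ and $dG=-G(dB)G$, Lemma 9 yields

$$\|d\widehat w_i\|\lesssim\Lambda^4\sqrt{\varphi_i/p}\,\|dg\|,\qquad\|dG\|_F\lesssim\Lambda^3p^{-1/2}\|dg\|.\tag{12}$$

To justify Sobolev regularity, replace $B$ by $B+\lambda I$. The resulting functions are locally Lipschitz and satisfy (12). As $\lambda\downarrow0$, they and their derivatives converge almost surely, dominated by powers of $\Lambda$. So (9) applies for $q\le cp$ and proves the theorem. ∎

The second bound in (12) and inequality (9) also give

$$\operatorname{tr}(\Sigma_jG_{jj})-\mathbb E\operatorname{tr}(\Sigma_jG_{jj})=O_*(1).\tag{13}$$

## C The Fixed Point and Deterministic Equivalents

We first show that the random problem supplies an approximate solution of (2). We then find an exact solution nearby and compute the variance.

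### C.1 Deterministic equivalents

Let $\widehat\omega_j=1+\mathbb E\operatorname{tr}(\Sigma_jG_{jj})/n_j$. By Lemma 8, $\widehat\omega_j\in[1,C]$.

**Lemma 10 (Inverse and mean).** *Let $\omega$ be deterministic, with $\omega_j\ge1$ and $|\omega_j-\widehat\omega_j|\lesssim\beta$ for all $j$. Define $T,Q,m$ by (1). Then*

$$\|(\mathbb EG-T)_{\cdot i}\|_F+\|(Q-T)_{\cdot i}\|_F\lesssim\sqrt{\varphi_i},\qquad\|\mathbb E\widehat w_i-m_i\|\lesssim\beta.$$

*Proof.* Fix a node $j$, its first sample $z$, and $n=n_j$. Let $G^-$ and $w^-$ be the inverse and the solution after deleting $z$; both depend on $j$. Let $\mathbb E_z$ integrate over $z$ alone. Put

$$\chi=z^\top G^-_{jj}z/n,\quad\theta=(1+\chi)^{-1},\quad\rho=1-z^\top\widehat w_j,\quad\rho^-=1-z^\top w_j^-.$$

The Sherman–Morrison formula gives

$$G_{ij}z=\theta G^-_{ij}z,\quad G^-_{kl}-G_{kl}=\frac\theta nG^-_{kj}zz^\top G^-_{jl},\quad\rho=\theta\rho^-,\quad\widehat w_i=w_i^-+\frac\rho nG^-_{ij}z.\tag{14}$$

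In particular, $\rho$ and $\rho^-$ are $O_*(1)$. Also $G^-_{ij}=G_{ij}(I+zz^\top G^-_{jj}/n)$, so $\|G^-_{ij}\|_F\le2\Lambda^2\|G_{ij}\|_F$. By Lemma 9, the numbers $\gamma_{ij}=(\mathbb E\|G^-_{ij}\|_F^2)^{1/2}$ satisfy

$$\sum_j\gamma_{ij}^2\lesssim p\varphi_i.\tag{15}$$

*The factor $\theta$.* The matrix $G^--G$ has rank at most one and norm at most $\Lambda$. Hence (13) gives $1+\mathbb E_z\chi=\omega_j+O_*(\beta)$. By (11), $\chi-\mathbb E_z\chi=O_*(p^{-1/2})$. Expanding $\theta$ to second order gives

$$\theta-\omega_j^{-1}=-\omega_j^{-2}(\chi-\mathbb E_z\chi)+O_*(\beta).\tag{16}$$

We claim that

$$\big\|\mathbb E_z[(\theta-\omega_j^{-1})zz^\top]\big\|+\big\|\mathbb E_z[(\theta-\omega_j^{-1})z]\big\|=O_*(\beta).\tag{17}$$

Test against a unit vector $u$. Cauchy–Schwarz handles the remainder in (16), uniformly in $u$. When $\beta=p^{-1/2}$, it handles the first term too. In the Gaussian case we use instead, for symmetric $X$,

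$$\operatorname{Cov}(z^\top Xz,u^\top z)=2\mu_j^\top X\Sigma_ju,$$

$$\operatorname{Cov}\big(z^\top Xz,(u^\top z)^2\big)=2u^\top\Sigma_jX\Sigma_ju+4(u^\top\mu_j)\,\mu_j^\top X\Sigma_ju.$$

With $X=G^-_{jj}/n$, both are at most $C\|G^-\|/p$ in absolute value. This proves (17).

*The inverse.* Since $G-Q=G(Q^{-1}-H)Q$, the $i$th block row of $\mathbb EG-Q$ is $[Y_1,\dots,Y_N]\,Q$, where $Y_j=\mathbb E[G_{ij}(\mathbf C_j/\omega_j-B_j)]$. By exchangeability we may replace $B_j$ by $zz^\top$. Then (14) gives

$$Y_j=-\mathbb E\Big[G^-_{ij}\Big(\mathbb E_z[(\theta-\omega_j^{-1})zz^\top]+\frac{\mathbb E_z[\theta zz^\top]\,G^-_{jj}\mathbf C_j}{n\omega_j}\Big)\Big].$$

The inner factor has operator norm $O_*(\beta)$, so $\|Y_j\|_F\lesssim\beta\gamma_{ij}$. By (15),

$$\|(\mathbb EG-Q)_{\cdot i}\|_F\lesssim\beta\sqrt{p\varphi_i}\le\sqrt{\varphi_i}.$$

Moreover $T-Q=T\operatorname{blockdiag}(\mu_k\mu_k^\top/\omega_k)\,Q$. The middle blocks have rank at most one, so $\|(T-Q)_{\cdot i}\|_F^2\lesssim\sum_k\|Q_{ki}\|^2\lesssim\varphi_i$.

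*The mean.* The normal equations can be written in a debiased form, similar to that of Bellec and Zhang (2023):

$$\widehat w-m=Q\xi,\qquad\xi_j=\frac1{n_j}\sum_rz_{jr}(1-z_{jr}^\top\widehat w_j)-\frac{\mu_j-\mathbf C_j\widehat w_j}{\omega_j}.\tag{18}$$

Put $\zeta_j=z\rho-(\mu_j-\mathbf C_j\widehat w_j)/\omega_j$, so that $\mathbb E\xi_j=\mathbb E\zeta_j$. We have $\mathbb E_z[z\rho^-]=\mu_j-\mathbf C_jw_j^-$ and $\|\mathbb E_z[z\rho]\|\lesssim(\mathbb E_z\rho^2)^{1/2}$. So (14) and (17) give

$$\mathbb E_z\zeta_j=\mathbb E_z[(\theta-\omega_j^{-1})z\rho^-]+\frac{\mathbf C_jG^-_{jj}\,\mathbb E_z[z\rho]}{n\omega_j}=O_*(\beta).\tag{19}$$

The bound $\sum_j\|Q_{ij}\|\lesssim1$ from Lemma 9 completes the proof. ∎

### C.2 Existence and stability

The uniqueness and contraction arguments below follow STJ. Their existence argument needs $n_i>p$, so we replace it.

*Proof of Proposition 2.* (a) Let $\Psi_i(\omega)=\operatorname{tr}(\Sigma_iT_{ii})/n_i$. Monotonicity of the matrix inverse shows that $\Psi$ is nondecreasing. It also gives $\Psi(t\omega)\le t\Psi(\omega)$ for $t\ge1$, and the reverse inequality for $t\le1$.

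Lemma 10 with $\omega=\widehat\omega$ gives $|1+\Psi_i(\widehat\omega)-\widehat\omega_i|\le\eta$ for all $i$, where $\eta=C/p\le1/2$. For $t=1/(1-\eta)$ it follows that

$$1+\Psi_i(t\widehat\omega)\le1+t(\widehat\omega_i-1+\eta)=t\widehat\omega_i.$$

In the same way, $1+\Psi_i(t\widehat\omega)\ge t\widehat\omega_i$ for $t=1/(1+\eta)$. So $\mathbf 1+\Psi$ maps the box $[\widehat\omega/(1+\eta),\widehat\omega/(1-\eta)]$ into itself. Brouwer's theorem gives a solution with $1<\omega_i\le C$ and $|\omega_i-\widehat\omega_i|\lesssim1/p$. In particular, **Lemma 10 applies to this solution**.

Suppose two positive solutions had $t=\max_i\omega_i/\omega_i'>1$. At a maximizing index we would get $\omega_i\le1+t(\omega_i'-1)<t\omega_i'$, a contradiction. This proves uniqueness.

Let $D_j=\Sigma_j/\omega_j$ and $D=\operatorname{blockdiag}(D_j)$. The entries of $J$ are nonnegative, and $TDT\preceq T$ gives

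$$\sum_jJ_{ij}\,n_j\omega_j\le(1-1/\omega_i)\,n_i\omega_i.$$

All the weights $n_j\omega_j$ are comparable to $p$. The Neumann series therefore gives $(I-J)^{-1}\ge0$ entrywise and $\|(I-J)^{-1}\|_{\infty\to\infty}\le C$.

By Lemma 9, $\sum_jJ_{ij}\asymp\|T_{\cdot i}\|_F^2/p\asymp\varphi_i$ and $\|m\|_\infty\le C$. Hence

$$c\le(1+\mu_j^\top\Sigma_j^{-1}\mu_j)^{-1}=\min R_j\le r_j\le C,$$

and $0\le v_j\le C$. The identity $v=J(r+v)$ now gives $v_i\asymp\varphi_i$.

(b) Let $U=\mathbf 1_S\otimes I_p$ and $D_S=\sum_{i\in S}D_i$. From $T\succeq U(U^\top T^{-1}U)^{-1}U^\top$ we get $T_{ii}\succeq(\operatorname{cut}(S)I+D_S)^{-1}$ for $i\in S$. Since $D_S\succeq c(1+\Delta)^{-1}I$, equation (2) yields

$$\frac{\Delta}{1+\Delta}\,n_S\ge\sum_{i\in S}\operatorname{tr}(D_iT_{ii})\ge\frac p{1+C(1+\Delta)\operatorname{cut}(S)}.\qquad∎$$

### C.3 The quadratic term

From now on $\omega$ solves (2). Put

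$$e_i=\widehat w_i-m_i,\qquad V_i=\mathbb E\,e_i^\top\Sigma_ie_i,\qquad\varepsilon_i=\sqrt{\varphi_i/p}+\beta.$$

Apply Theorem 1 to each coordinate of $\widehat w_i$. Together with Lemma 10, this gives

$$e_i=O_*(\sqrt{\varphi_i}+\beta).\tag{20}$$

**Lemma 11 (Variance).** *We have $|V_i-v_i|\lesssim\varepsilon_i\sqrt{\varphi_i}+\varepsilon_i^2$.*

*Proof.* We keep the notation of Lemma 10. By (18) and exchangeability, $V_i=\sum_j\mathbb E[e_i^\top\Sigma_iQ_{ij}\zeta_j]$. By (14), the $j$th term equals

$$\mathbb E\big[(w_i^--m_i)^\top\Sigma_iQ_{ij}\,\mathbb E_z\zeta_j\big]+\frac1{n_j}\mathbb E\big[\rho\,z^\top X\zeta_j\big],\qquad X=G^-_{ji}\Sigma_iQ_{ij}.\tag{21}$$

By (14) and Lemma 9, $\widehat w_i-w_i^-=O_*(\sqrt{\varphi_i/p})$. By (19), (20) and $\sum_j\|Q_{ij}\|\lesssim1$, the first terms in (21) therefore sum to $O(\beta\sqrt{\varphi_i}+\beta^2)$.

For the second term, note that $X$ is independent of $z$. We have $\zeta_j-z\rho=O_*(1)$ and $|\operatorname{tr}(X\Sigma_j)|\lesssim\sqrt p\,\|X\|_F$. So (11) and (16) give

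$$\rho\,z^\top X\zeta_j=\omega_j^{-2}(\rho^-)^2\operatorname{tr}(X\Sigma_j)+\|X\|_F\,O_*(1).$$

Next, $\mathbb E_z(\rho^-)^2=R_j(w_j^-)$. The function $\sqrt{R_j}$ is $C$-Lipschitz, so Theorem 1 and (14) give $R_j(w_j^-)=\mathbb ER_j(\widehat w_j)+O_*(p^{-1/2})$. By Lemma 10 and Theorem 1,

$$\mathbb ER_j(\widehat w_j)=r_j+2(\mathbf C_jm_j-\mu_j)^\top\mathbb Ee_j+\mathbb E(\mu_j^\top e_j)^2+V_j=r_j+V_j+O(p^{-1/2}).$$

Finally, replacing $G^-_{ji}$ by $G_{ji}$ changes $\operatorname{tr}(X\Sigma_j)$ by $\theta z^\top X\Sigma_jG^-_{jj}z/n_j$, which is $\|X\|_FO_*(1)$. The second term in (21) is therefore

$$\frac{r_j+V_j}{n_j\omega_j^2}\operatorname{tr}\big((\mathbb EG_{ji})\Sigma_iQ_{ij}\Sigma_j\big)+O\big(\|Q_{ij}\|\gamma_{ij}/p\big).$$

By Cauchy–Schwarz, Lemma 9 and (15), these errors sum to $O(\varphi_i/\sqrt p)$.

The sum of the main terms is a bilinear form in $\mathbb EG_{\cdot i}$ and $Q_{\cdot i}$. Since $r_j+V_j\le C$, it is bounded by $C/p$ times the product of their Frobenius norms. By Lemmas 9 and 10, replacing both arguments by $T_{\cdot i}$ costs $O(\varphi_i/\sqrt p)$. We have shown that

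$$V=J(r+V)+d,\qquad|d_i|\lesssim\varphi_i/\sqrt p+\beta\sqrt{\varphi_i}+\beta^2.$$

Thus $V-v=d+J(I-J)^{-1}d$. Since $\max_j|d_j|\lesssim p^{-1/2}$, Proposition 2 bounds the $i$th entry of the last term by $C\varphi_i/\sqrt p$. ∎

## D Test Error: Heterogeneous and Homogeneous Cases

### D.1 Heterogeneous case

*Proof of Theorem 4.* The linear part of (3) follows from Theorem 1 and Lemma 10. We have $\sigma_i\asymp\|m_i\|+\sqrt{\varphi_i}$, so Lemmas 10 and 11 give

$$\mathbb E\widehat\sigma_i^2=m_i^\top\Sigma_im_i+2m_i^\top\Sigma_i\mathbb Ee_i+V_i=\sigma_i^2+O(\varepsilon_i\sigma_i+\varepsilon_i^2).$$

Treating the cases $\sigma_i\ge\varepsilon_i$ and $\sigma_i<\varepsilon_i$ separately, we obtain $|(\mathbb E\widehat\sigma_i^2)^{1/2}-\sigma_i|\lesssim\varepsilon_i$. Since $\widehat\sigma_i$ is a $\kappa$-Lipschitz function of $\widehat w_i$, Theorem 1 gives

$$|\mathbb E\widehat\sigma_i-\sigma_i|\lesssim\varepsilon_i\tag{22}$$

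and completes the proof of (3).

*Gaussian data.* The ratio $|\mu_i^\top\widehat w_i|/\widehat\sigma_i$ is at most $C$, and $\Phi$ is Lipschitz. Hence

$$|\mathcal E_i-\overline{\mathcal E}_i|\lesssim\big(|\mu_i^\top e_i|+|\widehat\sigma_i-\sigma_i|\big)/\sigma_i,\tag{23}$$

which holds trivially if $\widehat w_i=0$. Together with (3) and $\sigma_i^2\gtrsim\varphi_i\ge1/N$, this proves (4).

*General data.* We drop the index $i$. Let $z$ be a test observation, and let $\mathsf n\sim\mathcal N(0,1)$ be independent of everything else. Put

$$Y=z^\top(\widehat w-\mathbb E\widehat w),\qquad W=z^\top m+\sqrt v\,\mathsf n,$$

so that $\overline{\mathcal E}=\mathbb P(W<0)$. Let $\psi$ be $1$-Lipschitz. For each $z$, the Stein equation

$$vf_z'(y)-yf_z(y)=\psi(z^\top m+y)-\mathbb E[\psi(W)\mid z]$$

has a solution with $|f_z'|\le v^{-1/2}$ and $\operatorname{Lip}(f_z')\le2/v$ (Chen, Goldstein and Shao, 2011, Lemma 2.4, rescaled).

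Let $\mathcal J(g)$ be the Jacobian of the local solution with respect to $g$, and put $\Upsilon=\int_0^1\mathcal J(g)\mathcal J(g_t)^\top dt$. By (10),

$$\mathbb E[Yf_z(Y)]=\mathbb E[z^\top\Upsilon z\,f_z'(Y)],\qquad\mathbb E\Upsilon=\operatorname{Cov}(\widehat w).$$

By (12), $\|\Upsilon\|=O_*(\varphi/p)$. So $\operatorname{tr}(\Sigma\Upsilon)=O_*(\varphi)$, and (11) gives $z^\top\Upsilon z=\operatorname{tr}(\Sigma\Upsilon)+O_*(\varphi/\sqrt p)$.

The quantity $\mathbb E_zf_z'(Y)$ is a $C/v$-Lipschitz function of the local solution. By Theorem 1 it differs from its mean by $O_*(\sqrt{\varphi/p}/v)$. Since $v\asymp\varphi$, we conclude that

$$\mathbb E[Yf_z(Y)]=\operatorname{tr}\big(\Sigma\operatorname{Cov}(\widehat w)\big)\,\mathbb Ef_z'(Y)+O\big(\sqrt{\varphi/p}\big).$$

The trace equals $V+O(\beta^2)$. Lemma 11 and the Stein equation now give

$$|\mathbb E\psi(z^\top m+Y)-\mathbb E\psi(W)|\lesssim\varepsilon+\varepsilon^2/\sqrt\varphi.$$

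The left side is also at most $\mathbb E|Y|+\sqrt v\lesssim\sqrt\varphi$. The smaller of these two bounds is $O(\varepsilon)=O(p^{-1/2})$.

Now use $\|\mathbb E\widehat w-m\|\lesssim\beta$, and apply Theorem 1 to $w\mapsto\mathbb E_z\psi(z^\top w)$. We obtain

$$\|\mathbb E_z\psi(z^\top\widehat w)-\mathbb E\psi(W)\|_{L^q}\lesssim\sqrt{q/p}.$$

The density of $W$ is at most $\min\{\kappa/\|m\|,v^{-1/2}\}\lesssim1/\sigma$. Bound the indicator of $(-\infty,0)$ above and below by $1/\eta$-Lipschitz functions that agree with it outside $[-\eta,\eta]$. This gives

$$\|\mathcal E-\overline{\mathcal E}\|_{L^q}\lesssim\eta/\sigma+\eta^{-1}\sqrt{q/p}.$$

Optimizing over $\eta>0$ proves (5). ∎

*Proof of Corollary 5.* Split the admissible values of $\alpha$ into at most $N^2p$ classes, on each of which $\operatorname{tr}\Gamma(\alpha)$ varies by at most $1/(Np)$. The matrix $\Gamma(\alpha)$ is monotone in the semidefinite order. So two values $\alpha,\alpha'$ in one class have $\|\Gamma-\Gamma'\|\le1/(Np)$, and hence $\varphi_i\asymp\varphi_i'$.

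By (8) and the normal equations,

$$\widehat w-\widehat w'=\big(I+G(I-B)\big)\big((\Gamma-\Gamma')\otimes I_p\big)\big(b+(I-B)\widehat w'\big).$$

Its norm is at most $C\Lambda^4/(p\sqrt N)\le C\Lambda^4\sqrt{\varphi_i}/p$.

Take $q=4(t+\log(Np))$. Apply Theorem 1 and Markov's inequality to $\mu_i^\top\widehat w_i$ and $\widehat\sigma_i$, for every node and one representative of each class. Apply Markov's inequality also to $\Lambda$. There are at most $3N^3p$ exceptional events, each of probability at most $e^{-q}$.

Outside their union, both observables are within $C\sqrt{q\varphi_i(\alpha)/p}$ of their means, for all $i$ and all admissible $\alpha$. Lemma 10, (22) and (23) finish the proof. ∎

### D.2 Homogeneous case

*Proof of Corollary 3.* The vector with all blocks equal to $\mathbf C^{-1}\mu=\Sigma^{-1}\mu/(1+\gamma)$ lies in the kernel of $M$, so it equals $m$ by (1). Thus

$$r_i=\frac1{1+\gamma},\qquad\mu^\top m_i=\frac\gamma{1+\gamma},\qquad\sigma_i^2=\frac{\gamma}{(1+\gamma)^2}+v_i\gtrsim\gamma.$$

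Now apply (4). ∎

## E Sharpness

Throughout this appendix the data are Gaussian, $\Sigma_i=I_p$ and $n_i=n=2p$. Every node is rich, so $\alpha=0$ is admissible and Lemma 8 gives $\|B_i^{-1}\|\le\Lambda$. Let $\mathbf e$ be the first coordinate vector, and put $a(t)=t/(1+t^2)$.

**Lemma 12 (One node).** *Consider a node with mean $t\mathbf e$, where $|t|\le1$, and let $u=B_i^{-1}b_i$ be its local solution. With $a=a(t)$,*

$$\mathbb E\,\mathbf e^\top u=a+\frac{a^3}p+O(p^{-3/2}),\qquad\mathbb E\,\mathbf e^\top B_i^{-1}u=\frac{2a}{1+t^2}+O(p^{-1/2}).$$

*Proof.* Write $Z_i^\top=[x,X]$, where $x\sim\mathcal N(t\mathbf 1,I_n)$ and $X$ is an independent standard Gaussian $n\times(p-1)$ matrix. Let $P$ project onto the orthogonal complement of the columns of $X$. Its rank is $k=p+1$. Put $U=x^\top P\mathbf 1$ and $D=x^\top Px$. Block inversion gives

$$u_1=U/D,\qquad u_{2:p}=X^+(\mathbf 1-u_1x),\qquad B_i^{-1}\mathbf e=\frac nD\,(1,-X^+x),\tag{24}$$

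where $X^+$ is the pseudoinverse.

Let $\nu=\|P\mathbf 1\|^2$. Then $\nu/n\sim\mathrm{Beta}(k/2,(p-1)/2)$, so $\mathbb E\nu=k$, $\operatorname{Var}\nu=p-1$ and $\nu-k=O_*(\sqrt p)$. Conditioning on $P$ gives $\mathbb EU=tk$, $\mathbb ED=(1+t^2)k$, and

$$\operatorname{Cov}(U,D)=t^3(p-1)+2tk,\qquad\operatorname{Var}D=t^4(p-1)+(4t^2+2)k.$$

Both $U$ and $D$ deviate from their means by $O_*(\sqrt p)$, and $1/D\le\Lambda/n$ by (24). A second-order expansion of the ratio therefore gives

$$\mathbb Eu_1=a+\frac{t(t^4+4t^2+2)-(t^3+2t)(1+t^2)}{p(1+t^2)^3}+O(p^{-3/2}).$$

The numerator equals $t^3$, which proves the first claim.

For the second claim, put $\Omega=(X^+)^\top X^+$, so that $\|\Omega\|\le\Lambda/n$. By (24),

$$\mathbf e^\top B_i^{-1}u=\frac nD\big[u_1-x^\top\Omega(\mathbf 1-u_1x)\big]=\frac2{1+t^2}\big[a-x^\top\Omega(\mathbf 1-ax)\big]+O_*(p^{-1/2}).$$

The matrix $\Omega$ is independent of $x$, and $\mathbb E\Omega$ is a multiple of the identity by rotation invariance. Since $\mathbb E\,x^\top(\mathbf 1-ax)=0$, the term containing $\Omega$ has mean zero. ∎

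*Proof of Theorem 6.* The upper bound follows from (4).

*The term $p^{-1/2}$.* Take $\alpha=0$ and $t=1$. Then $m_i=\mathbf e/2$, $v_i=1/2$ and $\overline{\mathcal E}_i=\Phi(-1/\sqrt3)$. The true error is

$$\mathcal E_i=\Phi\big(-\operatorname{sign}(u_1)/\sqrt{1+\Theta}\big),\qquad\Theta=\|u_{2:p}\|^2/u_1^2.$$

In the polar decomposition $X=O(X^\top X)^{1/2}$, the Wishart matrix $X^\top X$ is independent of $O$. Condition on $(O,x)$, which determines $u_1$. By (24) and the law of a quadratic form in an inverse Wishart matrix, $\Theta$ is then a positive constant divided by a $\chi^2_{p+2}$ variable. So $\log\Theta$ has density at most $C\sqrt p$.

For small $\eta$, the event $|\mathcal E_i-\overline{\mathcal E}_i|\le\eta$ forces $|\log\Theta-\log2|\le C\eta$. Its probability is therefore at most $C\eta\sqrt p$. Hence $\mathfrak D(p,N)\gtrsim p^{-1/2}$ for every $N$. It remains to treat $N\ge C_0p$, where $C_0$ is a large constant.

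*The star.* Let $\ell$ be the largest multiple of $9$ below $N$. Join a center, labeled $0$, to $\ell$ leaves with $2\alpha A_{0j}=\tau:=\ell^{-1/2}$. Leave any other nodes isolated, with mean zero.

Leaf $j$ has mean $t_j\mathbf e$, where $t_j=1$ for $4\ell/9$ leaves and $t_j=-1/2$ for the others. The center has mean $\mu_0=-\frac2{15}\mathbf e$. Write $a_j=a(t_j)$, and let $\langle\cdot\rangle$ denote the average over the leaves. Then

$$\langle a_j\rangle=0,\qquad\langle a_j^3\rangle=\frac1{50},\qquad\Big\langle\frac{2a_j}{1+t_j^2}\Big\rangle=-\frac2{15}.\tag{25}$$

By symmetry $\Gamma_{0j}\le1/\ell$ for each leaf, and $\Gamma_{00}=(1+\tau)\Gamma_{0j}/\tau\le2\tau$. Since also $\varphi_0\ge1/N$, we have $v_0\asymp\varphi_0\asymp\tau^2$.

*The prediction at the center.* The equations defining $m$ are

$$m_j=a_j\mathbf e+\tau\omega_j\mathbf C_j^{-1}(m_0-m_j),\qquad m_0=\langle m_j\rangle+\tau(\mu_0-\mathbf C_0m_0)/\omega_0.$$

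They give $m_j=a_j\mathbf e+O(\tau)$ and $m_0=O(\tau)$.

By Lemma 9, $\|T_{00}\|\lesssim\tau$, so $\omega_0=1+O(\tau)$. For a leaf, $T_{jj}/\omega_j+\tau(T_{jj}-T_{0j})=I$. Then (2) gives $\omega_j=1+\omega_j/2+O(\tau)$, that is, $\omega_j=2+O(\tau)$. Substituting back and using (25),

$$m_0=\tfrac2{15}\tau\mathbf e+\tau\mu_0+O(\tau^2)=O(\tau^2).$$

Since $\sigma_0\gtrsim\tau$, the prediction is $\overline{\mathcal E}_0=1/2+O(\tau)$.

*The true error at the center.* By (20), $\widehat w_0=O_*(\tau+1/p)$. With $u^{(j)}=B_j^{-1}b_j$, the normal equations are

$$\widehat w_j=u^{(j)}+\tau B_j^{-1}(\widehat w_0-\widehat w_j),\qquad\widehat w_0=\langle\widehat w_j\rangle+\tau(b_0-B_0\widehat w_0).$$

Hence

$$\widehat w_0=\big\langle u^{(j)}-\tau B_j^{-1}u^{(j)}\big\rangle+\tau b_0+O_*(\tau^2+\tau/p).$$

Take expectations and use Lemma 12 and (25). The terms of order $\tau$ cancel, leaving

$$\mathbb E\,\mathbf e^\top\widehat w_0=\frac1{50p}+O\big(p^{-3/2}+\tau p^{-1/2}+\tau^2\big).$$

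By Theorem 1, the standard deviation of $\mathbf e^\top\widehat w_0$ is $O(\tau p^{-1/2})$.

We have $p\tau^2\le2/C_0$. For large $C_0$ and $p$, the Chebyshev and Markov inequalities therefore show that, with probability at least $1/2$,

$$\mathbf e^\top\widehat w_0\ge\frac1{100p}\qquad\text{and}\qquad\|\widehat w_0\|\le C(\tau+1/p).$$

On this event,

$$\mathcal E_0=\Phi\Big(\frac2{15}\,\frac{\mathbf e^\top\widehat w_0}{\|\widehat w_0\|}\Big)\ge\frac12+\frac c{1+p\tau},$$

where $c$ does not depend on $C_0$. For large $C_0$, the product $\tau(1+p\tau)$ is small, so the $O(\tau)$ term in $\overline{\mathcal E}_0$ is at most half of this gain. We conclude that

$$\mathbb E|\mathcal E_0-\overline{\mathcal E}_0|\gtrsim\frac1{1+p\tau}\asymp\min\Big\{1,\frac{\sqrt N}p\Big\}.\qquad∎$$
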